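# What Per-Attribute Indexes Can Do for Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The anytime estimator IMIE approximates the Kraskov–Stögbauer–Grassberger (KSG) estimate of Mutual Information from one sorted array per attribute. It reaches additive error ε on n points in time Õ(√n/ε²). We ask what the best possible tradeoff is when each attribute is indexed without knowledge of the other. Consider worst-case data with distinct values per attribute, a fixed number of neighbors, and the KSG variant that IMIE uses. We show that for 0 < ε ≤ ½ ln n the optimal randomized query time is

$$\min\{\,n e^{-2\varepsilon},\ \sqrt n\,(1+1/\varepsilon)\,\}$$

up to polylogarithmic factors. The upper bound needs only sorted arrays. Its main part is an unbiased anytime estimator whose error falls like the inverse of the time spent, instead of its inverse square root. The lower bound is unconditional and holds for per-attribute indexes of any size.

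## 1 INTRODUCTION

**Motivation.** A table with d attributes has about d²/2 attribute pairs whose Mutual Information (MI) may be of interest. A spatial index for every pair is expensive. IMIE, due to Vollmer and Böhm [16], therefore sorts each attribute once and reuses the result for all pairs. It then evaluates the KSG estimator [11] at random points, at an amortized cost of O(√n) each. This raises two questions. Would a better index per attribute remove the factor √n? And is evaluating random points the best use of the index?

*Scenario.* An analyst wants the KSG value of selected pairs to within n^{−1/4}. The guarantee of IMIE then amounts to Õ(n) time per pair, which is no better than exact computation. We show that Õ(n^{3/4}) suffices, and that no per-attribute index lowers this exponent.

**Challenges.** A faster estimator has to evaluate many points together. Points that are cheap to evaluate together are close in one attribute, so their contributions may be strongly correlated. A lower bound has to cover arbitrary preprocessing of each column. It must also cover algorithms that never find a nearest neighbor, so hardness of a single search is not enough.

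**Contributions.** We determine the worst-case tradeoff for fixed k and distinct attribute values (Theorem 5.7). Errors are measured against the KSG value of the data. Up to polylogarithmic factors, the result is:

| Additive error ε | Optimal query time |
|---|---|
| ε ≤ n^{−1/2} | n |
| n^{−1/2} ≤ ε ≤ 1 | √n/ε |
| 1 ≤ ε ≤ ¼ ln n | √n |
| ¼ ln n ≤ ε ≤ ½ ln n | n e^{−2ε} |

*Estimation.* Section 4 presents *cross sampling*. It improves the bound Õ(min{n, √n/ε²}), obtained from IMIE or exact computation, to Õ(min{n, √n/ε}) for ε ≤ 1. It ends with the exact KSG value after O(n log² n) time, where the bound for IMIE is O(n^{3/2}).

*Complexity.* Section 5 proves the matching lower bound. There is a sharp transition at time √n. With a sufficiently large polylogarithmic factor less, the worst-case error is at least ¼ ln n. With such a factor more, it tends to zero. For ε ≤ 1/40, the same tradeoff holds for the other KSG variant.

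## 2 RELATED WORK

**Computing MI Estimates.** Vollmer, Rutter and Böhm [17] study exact computation of the KSG and obtain the complexity Θ(n log n). IMIE [16] provides preliminary results, and Chen and Wang [1] use sampling for categorical data. We are not aware of an earlier lower bound for approximating the KSG from indexed attributes.

**Variance Reduction.** Gopalan et al. [5] estimate the mean of a known function under a product distribution with communication linear in 1/ε. They add row and column averages and subtract the entries where these cross. Cross sampling uses the same correction. The KSG is not such a mean, and our contribution here is to write it as the sum of a matrix that has small entries and cheaply readable rows and columns. We use the bounded overlap of nearest-neighbor balls [12], a form of which is Lemma 5.1 of [16].

**Communication Complexity.** Göös and Jain [3] study collisions among n pairs whose components are held by different players. Their problem has an Õ(n^{1/4}) protocol, and Yang and Zhang [19] prove an Ω̃(n^{1/4}) bound for finding a collision. We need hardness √n, and so a different problem. Our expansion of an input by cyclic shifts follows [3, 7]. Hadar et al. [6] bound the communication needed to estimate a correlation from unlimited samples, whereas our target is a statistic of fixed data.

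The hard inputs use moment matching as in [13, 18]. Splitting rectangles into fixed and spread coordinates goes back to [4, 10], and Fei, Minzer and Wang [2] combine this with global hypercontractivity. We use these tools to bound a protocol's acceptance probability at *complex* values of a correlation parameter, which transfers moment matching to communication. The dependence on small ε uses results of Sawettamalya and Yu [14] and Kerenidis et al. [9].

## 3 FUNDAMENTALS

**The Estimator.** Let P be a set of n points in the plane with distinct x-values and distinct y-values. The number k ≥ 1 is fixed, constants may depend on it, and n is sufficiently large. The notation Õ, Ω̃, Θ̃ hides powers of log n.

Let kNN(p) be the k other points nearest to p in the maximum norm, with ties broken by row number. Let r(p) be the largest of their distances from p, and δˣ(p) the largest of their x-distances. The marginal count MCˣ(p) is the number of other points within x-distance at most δˣ(p). Define δʸ and MCʸ likewise. With the digamma function ψ, set

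$$\Psi(p)=\psi(MC^x(p))+\psi(MC^y(p)),\qquad \iota(p)=\psi(n)+\psi(k)-\tfrac1k-\Psi(p).$$

The KSG value is $\hat I=\frac1n\sum_p\iota(p)$. This is the second estimator of [11] and the one used in [16]. We use ln z − 1 ≤ ψ(z) ≤ ln z for z ≥ 1. In particular, |ι(p)| = O(log n).

**The Model.** Words have Θ(log n) bits and hold an attribute value or an integer up to n⁴. Values of ψ come from a table, and we disregard rounding in arithmetic on estimates.

A *per-attribute index* is an array of words computed from one column, given in row order. Its size and construction time are unrestricted, and it may contain the column itself. A query algorithm reads the indexes of x and y. The algorithm and both indexes may share random bits.

Let T(n, ε) be the least worst-case query time that suffices to output Î ± ε with probability at least 2/3 on every P. Our algorithms store only each column and its sorted order.

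**Overlap.** Let B(p) be the open square of radius r(p) centered at p.

**Lemma 3.1.** *Every point of the plane lies in at most 4k squares B(p).*

*Proof.* Suppose o lies in k+1 squares whose centers are in one closed quadrant at o. Let p be the center farthest from o. The other k centers have distance at most ‖p−o‖∞ < r(p) from p. This contradicts the definition of r(p). □

## 4 ITERATIVE ESTIMATION

### 4.1 Assigning Points to Nodes

View the sorted x-values as a balanced search tree. A node covers a range of ranks, and its key is the median value of that range. Let u(p) be the highest node whose key lies in the open interval (x_p − r(p), x_p + r(p)). This node exists because the interval contains x_p. Its subtree contains all keys in the interval. Define v(p) in the same way in the y-tree.

**Lemma 4.1.** *For a node u covering m ranks, we can list all p with u(p) = u, together with ι(p) and v(p), in time O(m log n). The same holds with x and y exchanged.*

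*Proof.* Read the points in the range of u and the at most two points adjacent to that range in x-order. Compute all k-nearest neighbors within this set in time O(m log n) [15]. For p in the range, let r′ ≥ r(p) be the radius found, or ∞ if there are too few points. Accept p if (x_p − r′, x_p + r′) contains the key of u and neither adjacent value.

If u(p) = u, the adjacent values have x-distance at least r(p), so all unread points are farther than r(p). Hence r′ = r(p) and p is accepted. Conversely, if p is accepted, all unread points are farther than r′. So the neighbors found are correct and u(p) = u. Binary searches yield the marginal counts and v(p). □

### 4.2 Cross Sampling

Give each of the 2n nodes an independent arrival time, uniform in [0,1]. Nodes are processed in order of arrival. The order can be generated lazily in O(log n) time per node. We maintain three sums, initially zero.

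**Algorithm 1: Iterate**

1. Take the next node and list its points by Lemma 4.1.
2. For each listed p, add ι(p) to S_x or S_y, according to the tree of the node.
3. If the node of p in the other tree has already been processed, also add ι(p) to S_xy.

When all nodes with arrival time at most q are processed, the estimate is

$$\hat I_q=\frac1n\left(\frac{S_x+S_y}{q}-\frac{S_{xy}}{q^2}\right).$$

**Theorem 4.2.** *For every P and fixed q ∈ (0,1], the estimate $\hat I_q$ takes expected time O(1 + qn log² n). It has mean Î, and*

$$\operatorname{Var}\hat I_q\le \frac{4k(1-q)^2}{q^2n^2}\sum_p\iota(p)^2 .$$

*Proof.* The ranges of all nodes have total size O(n log n). Lemma 4.1 gives the running time.

Let W_uv be the sum of ι(p) over the points with u(p) = u and v(p) = v. The squares of these points all contain the point whose coordinates are the keys of u and v. By Lemma 3.1 there are at most 4k of them. Cauchy–Schwarz gives Σ W_uv² ≤ 4k Σ ι(p)².

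Let ξ_u indicate that node u has arrived by time q. Then

$$\hat I-\hat I_q=\frac1n\sum_{u,v}W_{uv}\,(1-\xi_u/q)(1-\xi_v/q).$$

The factors 1 − ξ/q are independent, with mean zero and variance (1−q)/q. So the terms of the sum have mean zero and are pairwise orthogonal. □

Take q = min{1, C ln n/(ε√n)} for a large constant C, and abort at ten times the expected time. The inequalities of Chebyshev and Markov give

$$T(n,\varepsilon)=\tilde O(\min\{n,\ 1+\sqrt n/\varepsilon\}).\tag{1}$$

### 4.3 Very Early Estimates

Let s_x(p) be the number of other points within x-distance at most r(p), and define s_y(p) likewise. The open x-interval of p contains at least max{1, s_x(p) − 1} ≥ s_x(p)/2 of the x-values. Apply Lemma 3.1 to the n² combinations of an x-value and a y-value. This gives

$$\sum_p s_x(p)s_y(p)\le16kn^2 .$$

Since e^{−ι(p)} = O(s_x(p)s_y(p)/n), the negative part ι⁻(p) has average O(1).

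**Theorem 4.3.** *For ¼ ln n ≤ ε ≤ ½ ln n, we have T(n, ε) = Õ(n e^{−2ε}).*

*Proof.* Let t = ⌈Cn e^{−2ε}⌉ for a large constant C. Reading the t+1 predecessors and successors of p in both orders decides whether min{s_x(p), s_y(p)} ≤ t. If so, it also reveals kNN(p), and we compute ι(p).

Otherwise, one marginal count exceeds t, because r(p) equals δˣ(p) or δʸ(p). Hence ι(p) ≤ ln(n/t) + O(1). We substitute h = ½ ln(n/t) for ι(p), with error at most h + ι⁻(p) + O(1).

The average error is at most h + O(1), which is at most ε − 1 for large C. Sampling O(log² n) points estimates the average of the modified values to within 1 with probability 2/3. □

## 5 TIME COMPLEXITY

Let Alice hold the x-column and Bob the y-column. Each builds an index, and both simulate the query with public coins. The owner of an index sends every word that is read from it. Query time T thus gives a protocol with O(T log n) bits.

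We first construct two distributions that short protocols cannot distinguish. Then we turn them into point sets with different KSG values. Throughout this section,

$$\ell=\lceil\log_2 n\rceil,\quad \eta=\ell^{-3},\quad L=3\ell,\quad R=\ell^{10},\quad Q=RM,$$

where M is an integer with R³ ≤ M ≤ √n. We write ν(F) for the integral of F under a measure ν.

### 5.1 Two Input Distributions

Let K = 2L²/η = 18ℓ⁵. By Markov's inequality for polynomials, every g of degree at most L satisfies |g(1) − g(0)| ≤ η max_{[0,K]} |g|. By Hahn–Banach, some signed measure σ on [0,K] of total variation at most η satisfies g(1) − g(0) = σ(g) for all these g.

Normalize the measures δ₀ + σ⁺ and δ₁ + σ⁻. We obtain random variables V₀, V₁ ∈ [0,K] whose first L moments agree, with Pr[V_θ = θ] ≥ 1 − η.

A *weight of type θ* is drawn as follows. Put λ = η + ℓV_θ. Let w = λ/M with probability η/λ, and w = 0 otherwise. Then

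$$\mathbb E[w\mid V_\theta]=\eta/M,\qquad \mathbb E\,w^s=\eta\,\mathbb E\lambda^{s-1}/M^s\ \ (s\ge1),\qquad w\le w_{\max}:=19\ell^6/M .$$

So the two types agree in their first L moments.

Let J = ⌊(1−2η)M/η⌋. The sum of J independent weights, of any types, has its mean in [1−3η, 1−2η]. By the Chernoff bound,

$$1-4\eta\le w_1+\dots+w_J\le1-\eta\tag{2}$$

fails with probability at most 2exp(−η²/(3w_max)) ≤ n^{−3}.

The distribution μ_θ on pairs (a,b) ∈ ℤ_Q^M × ℤ_Q^M is defined in four steps.

1. Draw independent weights w₁,…,w_J of type θ. If their sum exceeds 1, reset all of them to 0.
2. Draw independent uniform labels ω₁,…,ω_J ∈ ℤ_Q.
3. Each index i ∈ {0,…,M−1} independently joins group j with probability w_j and then takes z_i = ω_j. With the remaining probability it stays free and takes a fresh uniform z_i.
4. Alice receives a uniform a, and Bob receives b = a + z.

Indices i ≠ i′ are *mates* if z_i = z_{i′}. An index is *lonely* if it has no mate. It is *paired* if its closest mate i′ satisfies M/R < |i−i′| ≤ M/√ℓ.

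**Lemma 5.1.** *With probability 1 − o(1), all but a fraction ℓ^{−2} of the indices are lonely under μ₀, and all but that fraction are paired under μ₁.*

*Proof.* Fix i. By (2), it is free with probability O(η). It joins a group with V_θ ≠ θ with probability at most J(η/M)η ≤ η. It has a mate with which it shares no group with probability at most M/Q = 1/R.

A group with V₀ = 0 has weight η/M. If i joins it, another index does so with probability at most η.

A group with V₁ = 1 has weight between ℓ/M and 2ℓ/M. If i joins it, there is another member within distance M/R with probability at most 4ℓ/R. There is none within distance M/√ℓ with probability at most e^{1−√ℓ}.

So each index fails with probability O(η), and Markov's inequality finishes the proof. □

We call an input *typical* if it has the property that the lemma states for its distribution.

### 5.2 Rectangles at Complex Correlation

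A *rectangle sum of cost c* is a function F = Σ_t γ_t 1_{A_t×B_t} with γ_t ≥ 0, Σγ_t ≤ 2^c and F ≤ 1 everywhere. The acceptance probability of a public-coin protocol with c bits is such a function. Fixing some input coordinates preserves this property.

For ζ ∈ ℂ, let ν_ζ be the product measure on ℤ_Q^m × ℤ_Q^m in which each coordinate pair (a_i,b_i) has mass

$$(1-\zeta)/Q^2+\zeta\,\mathbf 1[a_i=b_i]/Q .$$

For real ρ ∈ [0,1], the measure ν_ρ forces b_i = a_i with probability ρ and otherwise draws the two values independently. In particular, ν₀ is uniform.

Call a nonempty A ⊆ ℤ_Q^m *spread* if, for every coordinate set S and every value v, at most a fraction (8/Q)^{|S|} of A satisfies a_S = v. Write f^{=d} for the degree-d part of the Efron–Stein decomposition under the uniform measure. We use the following case of the level-d inequality.

**Theorem 5.2 (Keller, Lifshitz, Marcus [8, Theorem 1.5]).** *There is an absolute constant C with the following property. If A is spread and has density α, and 1 ≤ d ≤ ¼ log(1/α), then f = 1_A/α satisfies ‖f^{=d}‖₂² ≤ (C log(1/α)/d)^d.*

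For larger d we have ‖f^{=d}‖₂² ≤ 1/α ≤ e^{4d}. So there is an absolute C₀ ≥ e⁴ such that, for spread A with α ≥ 2^{−4c} and c ≥ 1,

$$\|f^{=d}\|_2^2\le(C_0c)^d\quad\text{for all }d\ge1.\tag{3}$$

**Lemma 5.3.** *Let F be a rectangle sum of cost c ≥ 1 on ℤ_Q^m × ℤ_Q^m, and let ρ₀ = 1/(3C₀c). There is a function G with 0 ≤ G ≤ F and ν₀(F−G) ≤ 2^{−c} such that |ν_ζ(G)| ≤ 4 for all complex |ζ| ≤ ρ₀.*

*Proof.* We partition every rectangle into *pieces* (I,A,B). Here A×B is a nonempty rectangle on which a_I and b_I are constant. Let α and β be the densities of A and B on the coordinates outside I. Define the potential

$$\Phi=\big(2^{|I|}/(\alpha\beta)\big)^{1/2}.$$

We start with I = ∅.

*Splitting.* Suppose A is not spread on the coordinates outside I. Then a fraction π > (8/Q)^s of A satisfies a_S = v, for some S disjoint from I with s = |S| ≥ 1. Call this part A′. Partition B by the value u of b_S into nonempty sets B_u with fractions π_u. Replace the piece by (I, A∖A′, B), if this is nonempty, and by all (I∪S, A′, B_u).

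The sum of ν₀·Φ over the new pieces, divided by its old value, is

$$\sqrt{1-\pi}+2^{s/2}Q^{-s}\sqrt\pi\sum_u\sqrt{\pi_u}\ \le\ 1-\frac\pi2+\sqrt{\pi(2/Q)^s}\ \le\ 1 .$$

We split symmetrically if B is not spread. Every new piece is smaller or has a larger I, so the process ends with pieces that are spread on both sides.

Initially ν₀·Φ = √(αβ) ≤ 1. Hence the final pieces with Φ > 4^c have total uniform measure at most 4^{−c}. Discard them from each rectangle, and let G be the remaining weighted sum. Then ν₀(F−G) ≤ 2^c·4^{−c}. Every remaining piece has |I| ≤ 4c and α, β ≥ 2^{−4c}.

*Comparison.* Consider a remaining piece X. Suppose its constant values agree in m₁ coordinates of I and differ in m₀. Let f = 1_A/α and g = 1_B/β, as functions of the other coordinates. Then

$$\nu_\zeta(X)=\nu_0(X)\,(1+\zeta(Q-1))^{m_1}(1-\zeta)^{m_0}\,\kappa(\zeta),\qquad \kappa(\zeta)=1+\sum_{d\ge1}\zeta^d\langle f^{=d},g^{=d}\rangle .$$

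By (3) and Cauchy–Schwarz, |κ(ζ) − 1| ≤ Σ_{d≥1} 3^{−d} = ½ for |ζ| ≤ ρ₀. Therefore

$$|\nu_\zeta(X)|\le3\left(\frac{1+\rho_0}{1-\rho_0}\right)^{4c}\nu_{\rho_0}(X)\le4\,\nu_{\rho_0}(X).$$

All pieces have nonnegative coefficients, and ν_{ρ₀} is a probability measure. So |ν_ζ(G)| ≤ 4ν_{ρ₀}(G) ≤ 4. □

**Lemma 5.4.** *Every rectangle sum F of cost c = M/R satisfies |μ₀(F) − μ₁(F)| ≤ 1/n.*

*Proof.* Change the types of the J weights one at a time, and consider the step for group j. Let w̄ be the sum of the other weights before any reset. By (2), w̄ ≤ 1 − η except with probability n^{−3}. In that case no reset occurs, since w_max ≤ η.

Condition on such other weights, on all labels, and on the indices that join other groups together with their pairs (a_i,b_i). This information is independent of w_j. Given w_j, the pairs (a_i, b_i − ω_j) of the remaining m ≤ M indices have law ν_ρ, where

$$\rho=\frac{w_j}{1-\bar w}\le\frac{19\ell^9}{M}\le\frac{\rho_0}2 .$$

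Apply Lemma 5.3 to the restricted and shifted F.

Under ν_ρ, the expected number of forced coordinates is at most 19ℓ⁹ ≤ R/6. So more than R are forced with probability at most 2^{−R}. Given a forced set of size at most R, the density with respect to ν₀ is at most Q^R. Since Q ≤ 2^ℓ and c ≥ R²,

$$0\le\nu_\rho(F-G)\le2^{-R}+Q^R2^{-c}\le n^{-3}.$$

By Cauchy's estimates, the coefficient of ζ^s in the polynomial ν_ζ(G) has modulus at most 4ρ₀^{−s}. Truncating after degree L thus changes ν_ρ(G) by at most 4·2^{−L} ≤ 4n^{−3}.

So ν_ρ(F) is within 5n^{−3} of a polynomial of degree at most L in w_j. This polynomial has the same expectation for both types. One step therefore changes the expectation of F by at most 11n^{−3}, and there are J ≤ ℓ³√n steps. □

### 5.3 From Inputs to Point Sets

Let H ≥ 1 be an integer. We map (a,b) to a *block* of n₀ = (k+1)HQM points. Its rows are indexed by 0 ≤ i < M, 0 ≤ h < H, t ∈ ℤ_Q and 0 ≤ j ≤ k. Put D = 2(k+1)HM and D′ = 4(k+1)D, and let ⟨·⟩ denote the residue in {0,…,Q−1}. The point of row (i,h,t,j) is

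$$x=D'\big(hQ+\langle a_i+t\rangle\big)+jD+i,\qquad y=D'\langle b_i+t\rangle+(k+1)(iH+h)+j .$$

Alice can compute the x-column and Bob the y-column.

The two multipliers of D′ define the *cell* of a point. Each column of cells contains every combination (i,j) exactly once, and each row of cells contains every combination (i,h,j) exactly once. So the values of each attribute are distinct.

The k+1 points with given (i,h,t) form a *site* and lie in one cell. The other sites in that cell are exactly one for each mate of i, all with the same h. Distances are below D′/4 within a cell and above 3D′/4 between cells. Hence all k nearest neighbors of a point lie in its cell.

Let Y(a,b) be the average of Ψ over the block. For n₀ ≤ n we have |Ψ| ≤ 2ℓ and thus |Y| ≤ 2ℓ.

**Lemma 5.5.** *Let n₀ ≤ n. Typical inputs of μ₀ have Y ≤ ln M + O(1). Typical inputs of μ₁ have Y ≥ ln(HM²/R²) − O(1).*

*Proof.* If i is lonely, the neighbors of its points are the other points of their site. These have y-distance at most k, so MCʸ ≤ 2k. Only points in the same column of cells count towards MCˣ, so MCˣ ≤ (k+1)M.

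Now let i be paired. The point with the same j in the site of a mate i′ has distance (k+1)H|i−i′| < D/2. Points of the cell with a different j have distance more than D − M ≥ D/2. So the nearest neighbor belongs to a mate i′ and has the same j. In both attributes, all integers between the two points occur as values. Hence MCˣ ≥ |i−i′| > M/R and MCʸ ≥ H|i−i′| > HM/R.

The exceptional indices change the bounds on Y by O(ℓ·ℓ^{−2}). □

The gap between the two bounds is

$$\Gamma=\ln\frac{HM}{R^2}-O(1)=\ln\frac{n_0}{MR^3}-O(1).\tag{4}$$

If Nn₀ ≤ n−k−1, we can place N blocks far apart along the diagonal and fill the remaining rows with one more, fixed block. Coordinates of size O(n³) suffice. No block affects the marginal counts in another, so

$$\hat I=\text{const}-\frac{n_0}{n}\,(Y_1+\dots+Y_N),\tag{5}$$

where the constant is known to both players.

### 5.4 Sums of Independent Blocks

The *information cost* of a protocol with inputs A, B and transcript Π is I(A;Π|B) + I(B;Π|A). The transcript includes the public coins and determines the output. The information cost is at most the number of bits sent.

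The next lemma is due to Sawettamalya and Yu [14, Lemma 3.3]. They prove it for Boolean functions, with a smaller additive loss, and remark that it extends to real values. We give their argument in the form we need.

**Lemma 5.6.** *Let |Y| ≤ n, and let N ≤ n be a power of two. Suppose a protocol with c bits estimates the sum of Y over N independent pairs from a distribution μ, with mean squared error at most δN. Then some protocol estimates Y on one pair from μ with information cost O(c/N + ℓ) and mean squared error at most 3δ + 6/n².*

*Proof.* Divide the inputs into halves (A₁,B₁) and (A₂,B₂), with sums S₁ and S₂. We obtain one protocol for each half. In the first, B₂ is drawn publicly and Alice draws A₂ privately given B₂. In the second, A₁ is drawn publicly and Bob draws B₁ privately given A₁. Both run the original protocol. Their information costs are

$$I(A_1;\Pi|B_1B_2)+I(B_1;\Pi|A_1B_2)\quad\text{and}\quad I(A_2;\Pi|A_1B_2)+I(B_2;\Pi|A_1A_2).$$

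The variables B₁ and A₂ are independent given (A₁,B₂). By the rectangle property of transcripts, they remain so given (A₁,B₂,Π). We may therefore add A₂ to the condition of the second term and B₁ to that of the third. By the chain rule, the four terms sum to the original cost.

In the first protocol Alice now announces 𝔼[S₁|A₁,B₂,Π]. In the second Bob announces 𝔼[S₂|A₁,B₂,Π]. Both round to a multiple of 1/n, which takes O(ℓ) bits. As S₁ and S₂ are conditionally independent, their conditional variances add up to that of S₁ + S₂. So the two mean squared errors sum to at most the original one plus 2/n².

After N−1 such splits we have N protocols for one pair. Their total cost is at most c + O(Nℓ), and their total error is at most δN + 2N/n². One of them is within three times the average in both respects. □

We also use the theorem of Kerenidis et al. [9, Theorem 1.1 and Definition 3.2], with both error parameters equal to 1/20. Suppose a protocol of information cost C_I computes a Boolean function f under μ with error at most 1/20. Then there are nonnegative weights on rectangles labeled 0 or 1 such that:

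- the total weight is 2^{O(C_I+1)};
- every input is covered by weight at most 1;
- on average under μ, the covering weight with label f(a,b) is at least 4/5.

### 5.5 The Tradeoff

**Theorem 5.7.** *For every fixed k there is a constant C such that, for all sufficiently large n and all 0 < ε ≤ ½ ln n,*

$$\frac{T^*}{\ln^C n}-1\ \le\ T(n,\varepsilon)\ \le\ T^*\ln^C n,\qquad T^*=\min\{ne^{-2\varepsilon},\ \sqrt n(1+1/\varepsilon)\}.$$

*Proof.* The upper bound follows from (1) for ε ≤ ¼ ln n and from Theorem 4.3 otherwise. For the lower bound, write T = T(n, ε).

*Case ε > 1/40.* Take N = 1 and M = ⌊min{ne^{−2ε}, √n}/R⁴⌋. If M < R³, then T* = O(R⁷) and the claim is trivial for large C. Otherwise, choose H maximal with n₀ ≤ n−k−1. Then n₀ = n(1 − O(R^{−7})).

By (4) and (5), the KSG values of typical inputs of μ₀ and μ₁ lie in two ranges separated by at least 2ε + ln R − O(1) > 2ε. The query algorithm thus distinguishes μ₀ from μ₁ with advantage 1/3 − o(1). Lemma 5.4 gives Tℓ = Ω(M/R), as required.

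*Case ε ≤ 1/40.* Take H = 1. Let N be the largest power of two not exceeding min{(40ε)^{−2}, n/R⁸}. Choose M maximal with Nn₀ ≤ n−k−1. Then

$$M=\Theta\big(\sqrt{n/(NR)}\big),\qquad R^3\le M\le\sqrt n,\qquad Nn_0\ge n/2,\qquad \Gamma\ge3 .$$

Draw the N blocks independently from μ = (μ₀ + μ₁)/2. By (5), an error of ε in Î corresponds to an error of at most 2Nε ≤ √N/20 in ΣY_j. Take the median of O(ℓ) independent simulations to reduce the failure probability to n^{−3}, and clip the result to [−2ℓN, 2ℓN]. This protocol uses c = O(Tℓ²) bits and has mean squared error at most N/200.

Lemma 5.6 yields a protocol for one block with information cost O(c/N + ℓ) and mean squared error at most 0.02. Let τ be the midpoint of the gap in Lemma 5.5, and let f = 1[Y > τ]. Typical inputs have |Y − τ| > 1. So the protocol computes f with error at most 0.02 + o(1) ≤ 1/20.

Apply the theorem of [9], and let F be the covering weight with label 1. This is a rectangle sum of cost O(c/N + ℓ). The correctly labeled weight is at most F where f = 1, and at most 1 − F where f = 0. Since f = θ on typical inputs of μ_θ,

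$$\tfrac45\le\tfrac12\mu_1(F)+\tfrac12(1-\mu_0(F))+o(1).$$

By Lemma 5.4, the cost of F exceeds M/R. As M/R ≥ R², the additive term ℓ is negligible. Hence

$$c=\Omega(NM/R)=\Omega\big(\sqrt{Nn}/R^{3/2}\big)=\tilde\Omega(\min\{n,\sqrt n/\varepsilon\}).\qquad\square$$

## 6 DISCUSSION

**Nearest-Neighbor Search.** Suppose a per-attribute index finds kNN(p) in expected time t, averaged over the rows, on every P. Adding sorted arrays and sampling O(log² n) rows gives T(n,1) = O((t + log n) log² n). So t = Ω̃(√n). The search procedure of IMIE is therefore optimal in this model up to polylogarithmic factors. The gain of cross sampling comes from sharing the work among points.

**The Other KSG Variant.** The first estimator of [11] is the average of ψ(n) + ψ(k) − Ψ′(p), where Ψ′(p) = ψ(n_x+1) + ψ(n_y+1). Here n_x and n_y count the other points at x-distance and y-distance strictly below r(p).

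**Corollary 6.1.** *For the first KSG estimator, fixed k and 0 < ε ≤ 1/40, the optimal query time with per-attribute indexes is Θ̃(min{n, √n/ε}).*

*Proof.* Sections 4.1 and 4.2 apply unchanged. For the lower bound, use blocks with kQM rows (i,t,j), where 0 ≤ j < k and

$$x=3kM\langle a_i+t\rangle+ki+j,\qquad y=3kM\langle b_i+t\rangle+ki+j .$$

If i is lonely, the cell of its point holds only k points. Then r(p) > 2kM, so n_x+1 and n_y+1 are at least kM, and Ψ′ ≥ 2 ln(kM) − 2. If i is paired, then r(p) ≤ k(M/√ℓ + 1). Both n_x+1 and n_y+1 are at most 2r(p), so Ψ′ ≤ 2 ln(kM) − ln ℓ + O(1).

Typical inputs are thus separated by ln ℓ − O(1). The second case of Theorem 5.7 applies, with the roles of μ₀ and μ₁ exchanged. □

**Limitations.** The lower bounds concern worst-case tables, and samples from a smooth density may be easier. They do not cover indexes built from several columns jointly. The bounds for ε > 1/40 are proved only for the variant used by IMIE. The powers of log n in the lower bound are large and not optimized, and we have not run experiments.

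## 7 CONCLUSIONS

We have determined, up to polylogarithmic factors, how fast the KSG value used by IMIE can be approximated in the worst case when attributes are indexed separately. Sorted arrays are as good as any such index, and the factor √n is necessary even for very coarse estimates. The quadratic dependence on 1/ε is not necessary: sampling tree nodes instead of points makes it linear, and this is optimal.

## REFERENCES

[1] X. Chen and S. Wang. 2021. Efficient approximate algorithms for empirical entropy and mutual information. In *SIGMOD*.

[2] Y. Fei, D. Minzer, and S. Wang. 2025. Multi-pass streaming lower bounds for approximating Max-Cut. In *FOCS*.

[3] M. Göös and S. Jain. 2022. Communication complexity of collision. In *RANDOM*. arXiv:2208.00029.

[4] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45.

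[5] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. 2025. The communication complexity of distributed estimation. arXiv:2511.21015.

[6] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. Communication complexity of estimating correlations. In *STOC*.

[7] D. Itsykson and A. Riazanov. 2021. Proof complexity of natural formulas via communication arguments. In *CCC*.

[8] N. Keller, N. Lifshitz, and O. Marcus. 2023. Sharp hypercontractivity for global functions. arXiv:2307.01356 (numbering of the July 2023 version).

[9] I. Kerenidis, S. Laplante, V. Lerays, J. Roland, and D. Xiao. 2015. Lower bounds on information complexity via zero-communication protocols and applications. *SIAM J. Comput.* 44. Numbering of arXiv:1204.1505.

[10] P. Kothari, R. Meka, and P. Raghavendra. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*.

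[11] A. Kraskov, H. Stögbauer, and P. Grassberger. 2004. Estimating mutual information. *Phys. Rev. E* 69, 066138.

[12] G. Miller, S.-H. Teng, W. Thurston, and S. Vavasis. 1997. Separators for sphere-packings and nearest neighbor graphs. *J. ACM* 44.

[13] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. 2009. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.

[14] P. Sawettamalya and H. Yu. 2026. Gap-majority lemmas in communication complexity. arXiv:2607.07396.

[15] P. Vaidya. 1989. An O(n log n) algorithm for the all-nearest-neighbors problem. *Discrete Comput. Geom.* 4.

[16] M. Vollmer and K. Böhm. 2019. Iterative estimation of mutual information with error bounds. In *EDBT*.

[17] M. Vollmer, I. Rutter, and K. Böhm. 2018. On complexity and efficiency of mutual information estimation on static and dynamic data. In *EDBT*.

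[18] Y. Wu and P. Yang. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.

[19] G. Yang and J. Zhang. 2024. Communication lower bounds for collision problems via density increment arguments. In *STOC*.
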